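\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}

\title{Consistency of a roughness estimator by truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cont and Das on the pathwise
consistency and convergence rate of their roughness estimator. Sorting the
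terms of the normalized variation statistic according to a threshold gives
an inequality between its values at two exponents. The limits on both sides
of the critical exponent and the error bound are three instances of this
inequality. The proof uses neither H\"older's inequality nor any other
convexity argument, and it recovers every conclusion of the theorem under
the original hypotheses. A variant of the inequality shows that the
estimating equation has at most one root for any sample, unless it holds
identically.
\end{abstract}
\par\smallskip\noindent\textbf{MSC2020:} Primary 62G05, 60G17;
Secondary 62G20, 60G22.
{\small\tableofcontents}

\section{Estimating roughness from two sampling grids}

The irregularity of a continuous path can be read from the sums of $q$-th
powers of its increments over finer and finer grids. For many paths there is
a critical exponent $p_0$ below which these sums diverge and above which they
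vanish. This exponent sets the order of the pathwise change of variable
formula \cite{CP19}, and for fractional Brownian motion $1/p_0$ is the Hurst
parameter.

\paragraph{Estimators based on power sums.}
The classical approach fixes an exponent, usually $q=2$, and studies how the
power sums depend on the mesh under a Gaussian model \cite{Gla61,IL97}; see
\cite{GSP12} for a review. Han and Schied \cite{HS25} give a model-free
theory of this kind on dyadic grids. Cont and Das \cite{CD24} proposed to
treat $q$ as the unknown. On each interval of a coarse grid of $[0,T]$, they
divide the $q$-th power of the absolute increment by the corresponding power
sum over a finer grid. Adding these ratios, weighted by interval length,
gives a statistic $W(q)$, and $p_0$ is estimated by solving $W(q)=T$.

\paragraph{The consistency theorem and its known proof.}
In \cite[Theorem~3.3]{CD26}, Cont and Das show that under deterministic
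conditions on the path this equation eventually has roots, all of which
approach $p_0$ at a logarithmic rate. Their argument, which is the same in
the December 2026 revision, is the only proof of that theorem known to us. It
estimates numerators and denominators separately. The coarse power sums are
compared across exponents by H\"older's inequality, and the fine ones by
means of the largest fine increment. These comparisons are combined once for
$q<p_0$ and once for $q>p_0$. The resulting constants are made uniform in $q$
by compactness, and the roots on each side of $p_0$ are then bounded in turn.

\subsection{Contributions}
We prove the same theorem by keeping each ratio in one piece. If the
increment over a coarse interval is more than $\theta$ times as large as
every fine increment inside it, then its ratio grows in $q$ at least as fast
as $\theta^q$. For a suitable $\theta\to\infty$, all the other intervals
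together contribute $o(1)$ at every exponent up to $p_0$. Hence
\begin{equation}\label{eq:idea}
 W(r)\le\theta^{\,r-s}\,W(s)+o(1),\qquad 0<r\le p_0\le s.
\end{equation}
The limits of the statistic and the bound on its roots follow by substituting
for $r$ and $s$. H\"older's inequality, the second chain of estimates and the
compactness step are no longer needed, and roots on either side of $p_0$ are
handled together. The proof invokes no result of \cite{CD26}.

Splitting at a threshold to compare two moments is a standard device,
familiar from the proof that $L^p$-bounded families are uniformly integrable
for $p>1$ \cite[\S13.3]{Wil91}. Our contribution is its use for this
statistic. Three elementary points are shared with \cite{CD26} and are proved
again below: the comparison of fine increments with the largest one, the
estimate of the scale ratio $\Lambda_K$, and the identification of the
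variation index.

As a by-product, we obtain uniqueness of the root for every nondegenerate
sample. Multiple roots are allowed for in \cite{CD26}, where eventual
uniqueness is shown for fractional Brownian motion, and they are checked for
numerically in the empirical study \cite{Pon26}.

\subsection{Outline}
Section~\ref{sec:index} fixes the notation. Section~\ref{sec:main} defines
the estimator, establishes the truncation inequality (Lemma~\ref{lem:trunc})
and proves the consistency theorem (Theorem~\ref{thm:main}).
Section~\ref{sec:unique}, which is not needed for that proof, treats
uniqueness and a finer error bound.

\section{Variation index of a path}\label{sec:index}

\subsection{Partitions and power sums}
We follow the notation of \cite{CD26}. Let $T>0$ and let $x:[0,T]\to\R$ be
continuous. For $I=[u,v]$ put $|I|=v-u$ and $\Delta_Ix=x(v)-x(u)$. The
notation $x\in C^{H-}$ means that $x$ is $\alpha$-H\"older continuous for
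each $\alpha\in(0,H)$.

Fix finite partitions $\pi^1\subseteq\pi^2\subseteq\cdots$ of $[0,T]$, and
write $I\in\pi^n$ when $I$ joins two consecutive points of $\pi^n$. Let $N_n$
be the number of these intervals, $|\pi^n|$ their greatest length and
$\underline{\pi^n}$ their least length. We assume $|\pi^n|\to0$ and set
\[
 S_n(q)=\sum_{I\in\pi^n}|\Delta_Ix|^q,\qquad
 M_n=\max_{I\in\pi^n}|\Delta_Ix|.
\]
Since $x$ is uniformly continuous, $M_n\to0$.

\subsection{The indices}
\begin{definition}
Along $\pi=(\pi^n)$, the path $x$ has \emph{variation index} and
\emph{roughness index}
\[
 p^\pi(x)=\inf\{q\ge1:S_n(q)\to0\},\qquad H^\pi(x)=1/p^\pi(x).
\]
Its \emph{classical variation index} is
\[
 p_{\mathrm{var}}(x)
 =\inf\Bigl\{q\ge1:\sup_\tau\sum_{I\in\tau}|\Delta_Ix|^q<\infty\Bigr\},
\]
where $\tau$ runs over all finite partitions of $[0,T]$.
\end{definition}

\section{Normalized variation on two nested grids}\label{sec:main}

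\subsection{Definition}
Fix levels $L>K$. The intervals $I\in\pi^K$ are called \emph{blocks}, and the
numbers $\Delta_Jx$ with $J\in\pi^L$ and $J\subseteq I$ are the \emph{fine
increments} of $I$. With $J$ always ranging over $\pi^L$, put
\[
 D_{L,I}(q)=\sum_{J\subseteq I}|\Delta_Jx|^q,\qquad
 m_I=\max_{J\subseteq I}|\Delta_Jx|.
\]
If $m_I>0$ for every block, then all the $D_{L,I}(q)$ are positive and the
\emph{normalized variation statistic}
\[
 W(q)=\sum_{I\in\pi^K}|I|\,\frac{|\Delta_Ix|^q}{D_{L,I}(q)}
\]
is a continuous function of $q>0$. In \cite{CD26} it is written
$W(L,K,\pi,q,T,x)$.

\begin{definition}[Estimator of Cont and Das]
Given $P=[p_-,p_+]\subset(1,\infty)$, let
\[
 \mathcal Z_{L,K}(x;P)=\{q\in P:W(q)=T\}.
\]
Each element $\widehat p$ of this set is an estimate of the variation index,
and $\widehat H=1/\widehat p$ is the associated estimate of the roughness
index.
\end{definition}

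\subsection{A truncation inequality}
Measuring the increments of each block in units of $m_I$, we can write
\begin{equation}\label{eq:weights}
 W(q)=\sum_{I\in\pi^K}w_I(q)\,u_I^q,\qquad
 u_I=\frac{|\Delta_Ix|}{m_I},\qquad
 w_I(q)=\frac{|I|\,m_I^q}{D_{L,I}(q)}
       =\frac{|I|}{\sum_{J\subseteq I}(|\Delta_Jx|/m_I)^q}.
\end{equation}
Each weight $w_I(q)$ is nondecreasing in $q$, because $|\Delta_Jx|/m_I\le1$.
Let $V(q)=\sum_Iw_I(q)$ be the total weight.

\begin{lemma}[Truncation]\label{lem:trunc}
Suppose $m_I>0$ for every block. For $0<r\le p\le s$ and $\theta\ge1$,
\[
 W(r)\le\theta^{\,r-s}\,W(s)+\theta^{\,p}\,V(p).
\]
\end{lemma}
\begin{proof}
The term $w_I(r)u_I^r$ is at most $\theta^{\,r-s}w_I(s)u_I^s$ if
$u_I>\theta$, and at most $\theta^{\,p}w_I(p)$ if $u_I\le\theta$. Sum over
the blocks.
\end{proof}

\subsection{Pathwise consistency}
Now let the fine level be $L=L(K)>K$. Write $W_K$ and $V_K$ for the
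corresponding functions $W$ and $V$, and put
$\mathcal Z_K=\mathcal Z_{L(K),K}(x;P)$. The hypotheses are those of
\cite{CD26}.

\begin{assumption}\label{ass}
For some $H\in(0,1)$, with $p_0=1/H$, and some positive constants
$B,c_0,C_0,c_1,C_1$, the following hold for all large $K$:
\begin{enumerate}
\item[(A1)] $|\pi^K|\le B\,\underline{\pi^K}$;
\item[(A2)] $x\in C^{H-}$;
\item[(A3)] $c_0\le S_K(p_0)\le C_0$;
\item[(A4)] $c_1|I|\le D_{L(K),I}(p_0)\le C_1|I|$ for each block
$I\in\pi^K$.
\end{enumerate}
\end{assumption}

\begin{theorem}[{Cont and Das \cite[Theorem~3.3]{CD26}}]\label{thm:main}
Let Assumption~\ref{ass} hold, let $p_-<p_0<p_+$, and suppose that
\begin{equation}\label{eq:sep}
 |\pi^{L(K)}|=O\bigl(|\pi^K|^a\bigr)\qquad\text{for some }a>1.
\end{equation}
Put $\Lambda_K=M_{L(K)}N_K^{1/p_0}$. Then $\Lambda_K\to0$, and the following
statements hold.
\begin{enumerate}
\item[(i)] All denominators of $W_K$ are positive for large $K$, and whenever
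$0<\varepsilon<\min\{p_0-p_-,p_+-p_0\}$,
\[
 \sup_{q\in[p_-,\,p_0-\varepsilon]}W_K(q)\longrightarrow0,\qquad
 \inf_{q\in[p_0+\varepsilon,\,p_+]}W_K(q)\longrightarrow+\infty.
\]
\item[(ii)] For large $K$, we have $W_K(p_-)<T<W_K(p_+)$ and
$\emptyset\ne\mathcal Z_K\subset(p_-,p_+)$.
\item[(iii)] For some constants $C_2,C_3>0$ and all large $K$,
\[
 \sup_{q\in\mathcal Z_K}|q-p_0|
 \le\frac{C_2}{\log(1/\Lambda_K)}
 \le\frac{C_3}{\log(1/|\pi^K|)}.
\]
\item[(iv)] $p^\pi(x)=p_{\mathrm{var}}(x)=p_0$.
\end{enumerate}
Hence the supremum in \textup{(iii)} tends to zero, and any choice of
$\widehat p_K\in\mathcal Z_K$ satisfies $\widehat p_K\to p^\pi(x)$ and
$1/\widehat p_K\to H^\pi(x)=H$.
\end{theorem}

\begin{proof}
Throughout, $K$ is large.

\smallskip\noindent\emph{The scale ratio.}
Choose $\beta\in(H/a,H)$. We have $M_{L(K)}=O(|\pi^K|^{a\beta})$ by (A2) and
\eqref{eq:sep}, and $N_K\le BT/|\pi^K|$ by (A1). Therefore
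$\Lambda_K=O(|\pi^K|^{a\beta-H})$ with $a\beta-H>0$. This gives
$\Lambda_K\to0$ and the second inequality in (iii), with
$C_3=2C_2/(a\beta-H)$.

\smallskip\noindent\emph{Truncation.}
By (A4), every $m_I$ is positive, and hence so are $\Lambda_K$ and all the
denominators. Since $1/C_1\le|I|/D_{L(K),I}(p_0)\le1/c_1$, condition (A3) and
the bound $m_I\le M_{L(K)}$ give
\[
 \frac{c_0}{C_1}\le W_K(p_0)\le\frac{C_0}{c_1},\qquad
 V_K(p_0)\le\frac{N_KM_{L(K)}^{p_0}}{c_1}=\frac{\Lambda_K^{p_0}}{c_1}.
\]
Lemma~\ref{lem:trunc} with $p=p_0$ and $\theta=\Lambda_K^{-1/2}$ now yields
\begin{equation}\label{eq:key}
 W_K(r)\le\Lambda_K^{(s-r)/2}\,W_K(s)+e_K
 \qquad\text{for all }0<r\le p_0\le s,
\end{equation}
where $e_K=\Lambda_K^{p_0/2}/c_1\to0$. Fix $A>1$, independent of $K$, such
that $T$ and $W_K(p_0)$ lie in $[2/A,A]$. We may assume $e_K\le1/A$.

\smallskip\noindent\emph{Limits and roots.}
Apply \eqref{eq:key} with $r=\min\{q,p_0\}$ and $s=\max\{q,p_0\}$. It gives
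\begin{align*}
 W_K(q)&\le A\,\Lambda_K^{\varepsilon/2}+e_K
   &&\text{if }q\le p_0-\varepsilon,\\
 1/A&\le\Lambda_K^{\varepsilon/2}\,W_K(q)
   &&\text{if }q\ge p_0+\varepsilon,\\
 1/A&\le A\,\Lambda_K^{|q-p_0|/2}
   &&\text{if }W_K(q)=T.
\end{align*}
The first two lines prove (i), and (ii) follows from (i) by the intermediate
value theorem. Taking logarithms in the third line proves the first
inequality in (iii), with $C_2=4\log A$.

\smallskip\noindent\emph{The indices.}
If $1\le q<p_0$, then $c_0\le S_n(p_0)\le M_n^{p_0-q}S_n(q)$ for large $n$.
Thus $S_n(q)\to\infty$, and both indices are at least $p_0$. If $q>p_0$,
choose $\alpha\in(1/q,H)$. By (A2) there is a constant $C$ such that
\[
 \sum_{I\in\tau}|\Delta_Ix|^q\le C\sum_{I\in\tau}|I|^{\alpha q}
 \le CT\,|\tau|^{\alpha q-1}
\]
for every partition $\tau$, where $|\tau|\le T$ is its mesh. The right side
is bounded in $\tau$ and tends to zero along $\pi$, so both indices are at
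most $p_0$. This proves (iv).
\end{proof}

\begin{remark}[Choice of the threshold]
By (A3), the coarse increments have size $N_K^{-1/p_0}$ in $p_0$-th mean,
which is $1/\Lambda_K$ times the largest fine increment. The threshold
$\theta=\Lambda_K^{-1/2}$ lies halfway between these two sizes on a
logarithmic scale. It produces the factor $\Lambda_K^{\varepsilon/2}$ where
the proof in \cite{CD26} has $\Lambda_K^{\varepsilon}$. In the theorem, this
affects only the values of the unspecified constants $C_2$ and $C_3$.
\end{remark}

\section{Uniqueness of the root and a finer error bound}\label{sec:unique}

The proof of Theorem~\ref{thm:main} is complete. To go beyond it, we use the
arithmetic--geometric mean inequality to replace the sum in
Lemma~\ref{lem:trunc} by a maximum.

\begin{proposition}\label{prop:max}
Under the hypotheses of Lemma~\ref{lem:trunc},
\[
 W(r)\le\max\bigl\{\theta^{\,r-s}\,W(s),\ \theta^{\,p}\,V(p)\bigr\}.
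\]
\end{proposition}
\begin{proof}
Let $\lambda=r/s\in(0,1]$. The inequality $z^\lambda\le\lambda z+1-\lambda$,
valid for $z\ge0$, gives at $z=(u_I/\theta)^s$
\[
 u_I^r\le\lambda\,\theta^{\,r-s}u_I^s+(1-\lambda)\,\theta^{\,r}.
\]
Multiply by $w_I(r)$ and sum over the blocks, using
$w_I(r)\le w_I(p)\le w_I(s)$ and $\theta^{\,r}\le\theta^{\,p}$. The result is
$W(r)\le\lambda\,\theta^{\,r-s}W(s)+(1-\lambda)\,\theta^{\,p}V(p)$.
\end{proof}

\begin{corollary}[Uniqueness for a finite sample]\label{cor:unique}
Fix $L>K$ and suppose $m_I>0$ for every block. If some block has at least two
nonzero fine increments, then $W(q)=T$ has at most one solution in
$(0,\infty)$. Otherwise $W\equiv T$.
\end{corollary}
\begin{proof}
By \eqref{eq:weights}, $w_I(q)\le|I|$, with strict inequality when $I$ has at
least two nonzero fine increments. In the first case we therefore have
$V(q)<T$ for all $q>0$. If $r<s$ were both roots, we could choose $\theta>1$
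with $\theta^{\,r}V(r)<T$, and Proposition~\ref{prop:max} with $p=r$ would
give $T<T$. In the second case, the only nonzero fine increment of a block
$I$ equals $\Delta_Ix$, so every ratio in $W$ equals one.
\end{proof}

\begin{corollary}[Error bound from the critical exponent]\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, for large $K$ the set
$\mathcal Z_K$ has a single element $\widehat p_K$, and
\[
 |\widehat p_K-p_0|
 \le\frac{2\,\bigl|\log\bigl(W_K(p_0)/T\bigr)\bigr|}{\log(1/\Lambda_K)}.
\]
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main}(ii) provides a root and excludes $W_K\equiv T$, so the
root is unique by Corollary~\ref{cor:unique}. Take
$r=\min\{\widehat p_K,p_0\}$, $s=\max\{\widehat p_K,p_0\}$, $p=p_0$ and
$\theta=\Lambda_K^{-1/2}$. In the notation of the proof of
Theorem~\ref{thm:main}, $\theta^{\,p_0}V_K(p_0)\le e_K\le1/A<W_K(r)$.
Proposition~\ref{prop:max} therefore gives
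$W_K(r)\le\Lambda_K^{(s-r)/2}W_K(s)$. The two values of $W_K$ here are $T$
and $W_K(p_0)$ in some order, and the bound follows on taking logarithms.
\end{proof}

\begin{remark}[Fractional Brownian motion]
Let $x$ be a fractional Brownian path with Hurst parameter $H$, observed on
the dyadic partitions of $[0,1]$ with $L(K)=\lceil aK\rceil$ and $a>1$. Put
\[
 \kappa=\min\{H,1-H\},\qquad
 \eta_K=\sqrt{\log(K+1)}\;2^{-\kappa K}+\sqrt K\;2^{-\kappa(L(K)-K)}.
\]
The first part of the proof of \cite[Theorem~6.5]{CD26} shows by Gaussian
concentration that, almost surely, Assumption~\ref{ass} holds and
$W_K(p_0)=1+O(\eta_K)$. Given these two facts, Corollary~\ref{cor:rate}
yields the conclusions of that theorem, namely eventual uniqueness and an
error of order $\eta_K/K$. This replaces the second part of that proof, which
requires moment bounds at neighbouring exponents and an estimate of the
derivative of the statistic in $q$.
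\end{remark}

\section{Discussion}
The analysis of the estimating equation rests on two numbers, both computed
at the critical exponent. The statistic $W_K(p_0)$ stays away from zero and
infinity, and the total weight $V_K(p_0)$ tends to zero. The quantity
$V_K(p_0)/T$ is the share of a block's critical power sum carried by its
largest fine increment, averaged over the blocks according to length.
Balance, H\"older regularity and separation of scales enter this analysis
only to make that share small. Rates faster than logarithmic require further
information about the path, and by Corollary~\ref{cor:rate} it is enough to
know how fast $W_K(p_0)$ approaches $T$.

\end{document}
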